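# THE CRITICAL BATCH SIZE OF PRIVATE-PROXY EMPIRICAL RISK MINIMIZATION UNDER GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the private-proxy model, an optimizer sees batches of at most $\bar m$ subgradients through a $\rho$-zCDP channel. We ask how large these batches must be. Consider nonsmooth convex finite sums in dimension $d$ with $(\theta,\lambda)$ growth, let $K$ be the non-private gradient complexity, and put $U=\max\{K,\sqrt{Kd/\rho}\}$ and $m_\star=\min\{d/\rho,\sqrt{Kd/\rho}\}$. For $d\gtrsim K$ and at least $K$ components, we prove that every method needs
$$\Omega\big(U+U(m_\star/\bar m)^{1/3}+K^{2/3}d/(\bar m\rho)\big)$$
evaluations. The proxy is arbitrary, and batches may overlap adaptively. The previous batch-size lower bound was at most $\sqrt K d/(\bar m\rho)$ and showed no penalty for $\bar m\ge\sqrt{d/\rho}$. We complement our bound with a method of cost $\widetilde O(U+Um_\star/\bar m)$. Hence, up to logarithmic factors, the rate $U$ is attainable if and only if $\bar m\ge m_\star$, and privacy is free if and only if $\rho\ge d/\min\{K,\bar m\}$. For Gaussian sum proxies the method is near-optimal at every batch size. For arbitrary proxies, a gap of at most $\widetilde O(K^{1/3})$ remains below $m_\star$.

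## 1 INTRODUCTION

Private training usually minimizes an empirical risk $F(w)=\frac1n\sum_{i=1}^n f_i(w)$ by releasing noisy summaries of batches of gradients. Menart & Nikolov (2026) formalize this as the *private-proxy* model. Each reply is $\rho$-zCDP with respect to its batch, each batch has at most $\bar m$ entries, and the cost is the total number of entries.

Anonymous (2026) studies this model under $(\theta,\lambda)$ growth, where the non-private cost of accuracy $\alpha$ is
$$K:=\min\big\{L^2R^2/\alpha^2,\ L^2\lambda^{-2/\theta}\alpha^{-2(\theta-1)/\theta}\big\}.$$
Write $\ell=\log(2+\sqrt K)$. For $d\gtrsim K$, the main lower bound of that paper (its Theorem 4.1) is $\Omega(K+\sqrt{d\ell/\rho}+d\ell/(\bar m\rho))$. Under further conditions, its Theorem B7 gives
$$\Omega\big(K+\sqrt{Kd/\rho}+\kappa_\theta d/(\bar m\rho)\big),\qquad K^{1/3}\le\kappa_\theta\le K^{1/2}.\tag{1}$$
Its best upper bound is $O(K+\min\{K\sqrt d,K^{3/4}d^{5/8}\}/\sqrt\rho+Kd/(\bar m\rho))$.

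The last term of (1) is dominated by the second once $\bar m\ge\sqrt{d/\rho}$, which is the batch size of private SGD. These bounds therefore leave open whether larger batches are ever necessary. *What is the smallest batch size at which the optimal gradient complexity can be attained?*

**Contributions.** Define
$$U:=\max\{K,\sqrt{Kd/\rho}\},\qquad m_\star:=\frac{Kd}{\rho U}=\min\{d/\rho,\sqrt{Kd/\rho}\}.$$

**1. Lower bound for bounded batches.** Our main result, Theorem 4.1, gives for $n\ge K$ the lower bound
$$\Omega\Big(\max\Big\{U,\ U\Big(\frac{m_\star}{\bar m}\Big)^{1/3},\ \frac{K^{2/3}d}{\bar m\rho}\Big\}\Big).$$
Under the conditions used for (1), the last term holds for every $n\ge1$. It exceeds the batch term of (1) by a factor of at least $K^{1/6}$.

**2. The critical batch size.** Theorem 5.3 attains cost $O(U\max\{1,m_\star/\bar m\}\log^6(2+K))$. The two bounds locate the critical batch size at $m_\star$, up to logarithmic factors. When $\rho\le d/K$ we have $m_\star=U$, so a near-optimal method must be allowed a single batch nearly as large as its entire budget.

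## 2 Related Work and Positioning

**Gradient complexity in private optimization.** Menart & Nikolov (2026) track the information that a transcript carries about one hidden gradient given all the others. They state a batch term of order $Kd/(\bar m\rho)$ for methods with few distinct queries. Anonymous (2026, Appendix B.5) gives counterexamples to two lemmas in that proof and establishes (1) instead. We use the conditional-information idea of these papers. From the second we also take the reduction to the growth class and the $\Omega(K)$ bound. Our main new step is to hide many gradients at once.

**Information-constrained estimation.** Acharya et al. (2021) prove bounds of order $Kd/\epsilon^2$ for $\epsilon$-locally private stochastic gradients. Braverman et al. (2016) and Duchi & Rogers (2019) treat interactive mean estimation. In these works each message depends on one party's data, so the likelihood of a transcript factorizes (Bar-Yossef et al., 2004). Overlapping batches destroy this property. We recover it approximately by fixing most of the inputs, in the spirit of Nečiporuk (1966). We then apply the sharp Young inequality as Bobkov & Chistyakov (2014) do.

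**Ingredients of the algorithm.** We combine tree aggregation (Dwork et al., 2010; Chan et al., 2011), used for optimization by Kairouz et al. (2021), with the momentum refreshment of Hamiltonian Monte Carlo (Duane et al., 1987). Our use of convexity between consecutive iterates follows Cutkosky (2019). The restart schedule follows Anonymous (2026).

## 3 Preliminaries and Problem Formulation

We work in the model of Anonymous (2026). Norms are Euclidean, constants are universal, and terms with $\bar m$ in a denominator vanish when $\bar m=\infty$.

**Definition 3.1** (Problem class). The components $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are convex and $L$-Lipschitz, with fixed Borel subgradient selections $g_i$. The closed convex set $\mathcal W$ and a feasible starting point are public. The average $F$ has minimum $F^\star$ and minimizer set $W^\star\neq\emptyset$ on $\mathcal W$. For a given $\theta\ge2$ and all $w\in\mathcal W$,
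$$\operatorname{dist}(w,W^\star)\le R,\qquad F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta.$$

Every feasible point has excess error at most $\Delta_{\max}:=\min\{LR,(L^\theta/\lambda)^{1/(\theta-1)}\}$.

**Definition 3.2** (Private proxy). In round $t$, the optimizer submits $M_t\le\bar m$ queries $(w,i)\in\mathbb R^d\times[n]$, with repetitions allowed. The proxy releases a message that depends only on the responses $(f_i(w),g_i(w))$ and the public history. The message is $\rho$-zCDP under replacement of one response by any $(a,g)$ with $\|g\|\le L$. That is, its Rényi divergence of each order $\beta>1$ is at most $\rho\beta$. All kernels are measurable on standard Borel spaces.

**Definition 3.3** (Complexity). $\mathfrak T$ is the infimum of the worst-case value of $\mathbb E\sum_tM_t$ over optimizer–proxy pairs that return $\hat w\in\mathcal W$ with $\mathbb E F(\hat w)-F^\star\le\alpha$ on every instance.

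We use three standard facts.

- **(F1)** If two response arrays differ in $m$ entries, the KL divergence between their reply laws is at most $\rho m^2$ (Bun & Steinke, 2016).
- **(F2)** For probability measures $P,Q$ and an event $E$, data processing gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.
- **(F3)** For $s\ge2$ and nonnegative functions $\phi_1,\dots,\phi_s$ on $\mathbb R^d$,
$$\|\phi_1*\cdots*\phi_s\|_\infty\le(e/s)^{d/2}\prod_j\|\phi_j\|_{s/(s-1)}.$$
This follows from the sharp Young inequality, whose constant is $(s^{-1}(s/(s-1))^{s-1})^{d/2}$ (Beckner, 1975; Brascamp & Lieb, 1976).

## 4 Lower Bounds for Bounded Batches

**Theorem 4.1** (Lower bound). *There are constants $c_0,c_1,C_0>0$ such that the following holds. Let $\theta\ge2$, $\rho>0$, $\bar m\in\mathbb N_{\ge1}\cup\{\infty\}$, $0<\alpha\le c_0\Delta_{\max}$, and $d\ge C_0K$.*

*(a) For every $n$, $\ \mathfrak T\ge c_1\max\{U,\sqrt Kd/(\bar m\rho)\}$.*

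*(b) If $n\ge K^{2/3}$, or if $\min\{\bar m\rho,\sqrt{d\rho}\}\ge\ell$, then*
$$\mathfrak T\ge c_1\max\Big\{\frac{(Kd/\rho)^{2/3}}{\bar m^{1/3}},\ \frac{K^{2/3}d}{\bar m\rho}\Big\}.$$

*(c) If $n\ge K$, then $\mathfrak T\ge c_1K(d/(\bar m\rho))^{1/3}$. If also $\bar m=1$, then $\mathfrak T\ge c_1Kd/\rho$.*

*In particular, for $n\ge K$,*
$$\mathfrak T\ge c_1\max\Big\{U,\ U\Big(\frac{m_\star}{\bar m}\Big)^{1/3},\ \frac{K^{2/3}d}{\bar m\rho}\Big\}.\tag{2}$$

Part (a) implies (1) without its additional conditions. Those conditions include $\bar m\rho\ge\ell$ and $d\rho\ge2K\ell^2$, so for small $\alpha$ they also put us in case (b), for every $n$.

For example, take $\rho=1$ and $\bar m\asymp\sqrt d$. Then (1) gives $\sqrt{Kd}$, as it does for unlimited batches, whereas (b) gives $K^{2/3}\sqrt d$.

**Proof overview.** The hard objectives contain $k$ Gaussian vectors. An accurate solution estimates their sum with variance $r\asymp k^2/K$ per coordinate.

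*Hiding many vectors.* We reveal all but a random set of $r$ vectors to the analysis. The optimizer does not know this set, so two distinct vectors in a batch are both hidden with probability at most $(r/k)^2$. In each batch, erase every hidden vector except the most frequent one. This changes the law of the transcript by about $(r/k)^2\rho\bar m\mathfrak T$ nats, and it makes the hidden vectors conditionally independent.

A sum of $r$ independent, poorly known vectors cannot be estimated to the required precision, except with probability $e^{-\Omega(d)}$. Therefore either most of the $k$ vectors are learned individually, or $(r/k)^2\rho\bar m\mathfrak T\gtrsim d$. Balancing the two alternatives gives (b).

*Weak privacy.* When $\mathfrak T$ is close to $K$, each of $k\asymp K$ vectors shares a batch with few others. Vectors that never share a batch are conditionally independent, and a second-moment calculation gives (c).

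The exponent of $K$ reaches 1 for the proxies commonly used in practice. Call a proxy *metric* if the KL divergence between its reply laws on any two admissible arrays is at most $\rho(\sum_l\|g_l-g_l'\|/2L)^2$. Releasing the batch sum plus $\mathcal N(0,2L^2I_d/\rho)$ is an example.

**Proposition 4.2** (Metric proxies). *Under the hypotheses of Theorem 4.1, for every $n$, every $\alpha$-accurate pair with a metric proxy has worst-case cost $\Omega(U+Kd/(\bar m\rho))$.*

Appendix A proves both results.

## 5 Upper Bounds and the Critical Batch Size

To identify the threshold, we show that batches of size $m_\star$ suffice for cost $\widetilde O(U)$.

**Lemma 5.1** (Noisy sums). *Given $b$ queries and $\varsigma>0$, a metric proxy can supply the sum of their subgradients plus independent $\mathcal N(0,\varsigma^2I_d/d)$ noise at cost*
$$O\Big(b+\frac{bL}{\varsigma}\sqrt{\frac d\rho}+\frac{b^2L^2d}{\varsigma^2\bar m\rho}\Big).$$

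**One stage.** Suppose a random point $w\in\mathcal W$ satisfies
$$\mathbb EF(w)-F^\star\le\Delta,\qquad\mathbb E\operatorname{dist}(w,W^\star)^2\le D^2,\qquad\nu:=L^2D^2/\Delta^2\ge1.\tag{3}$$
Let $J$ be the least positive integer with $B:=2^{J-1}\ge64\nu J$, and set
$$G=2L,\quad N=5376J^4,\quad T=NB,\quad\sigma^2=JBG^2,\quad\eta=\frac{\Delta}{N\sigma^2},\quad s_0=\frac\Delta G.$$
Let $\mathcal I$ be the family of aligned dyadic intervals in $[T]$ of lengths $2^j$, $0\le j<J$. Let $u(x)$ be the unit vector pointing from $\Pi_{\mathcal W}x$ to $x$, with $u=0$ on $\mathcal W$.

**Algorithm 1** One stage with momentum refreshed at dyadic times

1. Set $x_0=w+\mathcal N(0,s_0^2I_d/d)$.
2. **For** $t=1,\dots,T$:
   - (a) For each $I\in\mathcal I$ starting at $t$, with $|I|=2^j$, form $Y_I$ using fresh noise $\xi_I\sim\mathcal N(0,\sigma^2I_d/d)$. If $I$ is the right half of an interval in $\mathcal I$ with left half $I^-$, use Lemma 5.1 to obtain $Y_I=\xi_I-(J-1-j)\sum_{s\in I^-}h_s$. Otherwise set $Y_I=\xi_I$.
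   - (b) Set $x_t=x_{t-1}+\eta\sum_{I\ni t}Y_I$.
   - (c) Draw $i_t$ uniformly from $[n]$. This defines $h_t:=g_{i_t}(x_t)+Lu(x_t)$, whose first summand is accessed only through later uses of step (a).
3. With $c_s:=\sum_{I\ni s}|\{t\in I:t>s\}|$, **return** $\Pi_{\mathcal W}\big(\sum_sc_sx_s/\sum_sc_s\big)$.

**Lemma 5.2** (One-stage contraction). *Under (3), Algorithm 1 has expected excess error at most $\Delta/2$ and cost*
$$O\big((\nu+\sqrt{\nu d/\rho}+\nu d/(\bar m\rho))\log^6(2\nu)\big).$$

**Theorem 5.3** (Upper bound). *For all $\theta\ge2$, all $n,d,\rho,\bar m$, and $0<\alpha\le\Delta_{\max}$,*
$$\mathfrak T=O\Big(\Big(U+\frac{Kd}{\bar m\rho}\Big)\log^6(2+K)\Big).$$
*The bound is attained with a metric proxy.*

Appendix B gives the proofs. Since $Um_\star=Kd/\rho$, Theorems 4.1 and 5.3 combine as follows.

**Corollary 5.4** (Critical batch size). *Under the hypotheses of Theorem 4.1 with $n\ge K$,*
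$$U\max\{1,m_\star/\bar m\}^{1/3}\ \lesssim\ \mathfrak T\ \lesssim\ U\max\{1,m_\star/\bar m\}\log^6K.$$
*Hence, for $\Lambda\ge1$:*

1. *If $\bar m\ge m_\star$, then $\mathfrak T=\widetilde\Theta(U)$. Conversely, $\mathfrak T\le\Lambda U$ forces $\bar m\gtrsim m_\star/\Lambda^3$.*
2. *If $\rho\ge d/\min\{K,\bar m\}$, then $\mathfrak T=\widetilde\Theta(K)$. Conversely, $\mathfrak T\le\Lambda K$ forces $\rho\gtrsim d/(\Lambda^3\min\{K,\bar m\})$.*

**Comparison with the earlier matching regime.** Anonymous (2026) obtains $\Theta(K)$, without logarithms, when $\rho\gtrsim\max\{\min\{d,d^{5/4}/\sqrt K\},d/\bar m\}$. At the price of logarithmic factors, item 2 replaces this sufficient condition with one that is also necessary.

## 6 Conclusion

Up to logarithmic factors, we have determined the batch size needed for optimal private-proxy optimization under growth, and the privacy level at which the non-private rate is recovered. We have not determined $\mathfrak T$ for arbitrary proxies when $1<\bar m\ll m_\star$. There our bounds differ by $O(\min\{(m_\star/\bar m)^{2/3},K^{1/3}\}\log^6K)$. Proposition 4.2 and the case $\bar m=1$ suggest that $Kd/(\bar m\rho)$ is the correct order. As in the earlier work, privacy is per reply, and no dataset-level guarantee is claimed.

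# A Proofs for the Lower Bound

## A.1 Normalization

The hypotheses give $K\ge1/c_0$, so we may assume that $K$ and $d/K$ exceed any fixed constant. We import two results of Anonymous (2026).

- **Its Theorem B2.** Under our hypotheses, $\mathfrak T\ge K/18432$.
- **Its Lemma B5.** An $\alpha$-accurate pair on the growth class yields a pair with expected error $17/(2\sqrt K)$ on all convex 1-Lipschitz finite sums over the unit ball. The parameters $n,d,\rho,\bar m$ are unchanged, and the worst-case cost does not increase. The reduction multiplies each subgradient by $L/2$ and adds the gradient of a public regularizer.

Fix such a normalized pair, and let $\tau$ be 100 times its worst-case cost, which we may assume finite. Stop it, with output 0, before any batch that would take the evaluation count above $\tau$. By Markov's inequality, on every instance,
$$\mathbb P\big(F(\hat w)-F^\star\le850/\sqrt K\big)\ge0.98.\tag{4}$$
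Empty rounds can be simulated by the optimizer, so we assume there are none. Write $\omega$ for the optimizer's seed. It suffices to bound $\tau$ from below.

## A.2 Hard instances

Fix integers $k\ge2$ and $1\le r\le k$. Draw independent vectors $X_1,\dots,X_k\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,rI_d)$. Put
$$S=\sum_jX_j,\qquad V=S+\xi,$$
and let $z_j$ be the projection of $(X_j-V/k)/(2\sqrt d)$ onto the unit ball. We use two instances.

- *Sum instance* (for $n\ge k$). Each function $\langle z_j,\cdot\rangle$ occupies $\lfloor n/k\rfloor$ fixed components. The remaining components, at most $n/2$ of them, are zero.
- *Max instance* (for any $n$). Every component is $\max_j\langle z_j,\cdot\rangle$. At a query $w$, indices are ranked by $\langle z_j,w\rangle$, with ties favoring smaller indices. The oracle selects the top-ranked index.

A query has *label* $j$ if it is answered using $z_j$. Its response is then $(\langle z_j,w\rangle,z_j)$. In the sum instance, the label is determined by the query.

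**Lemma A1** (Accuracy estimates the sum). *For each $\delta>0$ there is $c\in(0,1)$ with the following property. If $k\le c\min\{\sqrt{rK},d\}$, then on either instance $\hat S:=V-\sqrt{rd}\,\hat w$ satisfies*
$$\mathbb P(\|\hat S-S\|^2\le\delta rd)\ge0.9.$$

*Proof.* The coordinates of $X_j-V/k$ have variance $1-1/k+r/k^2\le1$. So, except with probability $ke^{-d/2}\le0.01$, the projection changes none of the vectors. The average of the $z_j$ is then $-\xi/(2k\sqrt d)$.

Let $\Gamma$ be the orthogonal projector onto the span of the vectors $X_j-S/k$. It has rank at most $k$ and is independent of $\xi$. At the unit vector along $(I-\Gamma)\xi$, every $\langle z_j,\cdot\rangle$ equals $-\|(I-\Gamma)\xi\|/(2k\sqrt d)$. A maximum is at least an average, so on both instances
$$\|\xi\|-\langle\xi,\hat w\rangle\le4k\sqrt d\,(F(\hat w)-F^\star)+\|\Gamma\xi\|.$$
Since $\|\hat w\|\le1$,
$$\|\hat S-S\|^2\le(\|\xi\|-\sqrt{rd})^2+2\sqrt{rd}\,(\|\xi\|-\langle\xi,\hat w\rangle).$$
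We have $\mathbb E(\|\xi\|-\sqrt{rd})^2\le2r$ and $\mathbb E\|\Gamma\xi\|^2\le kr$. By (4) and Markov's inequality, with probability at least $0.95$,
$$\frac{\|\hat S-S\|^2}{rd}\le\frac{200}d+\frac{6800k}{\sqrt{rK}}+20\sqrt{\frac kd}.$$
Since $2\le k\le cd$, the right side is at most $\delta$ when $c$ is small. □

Let $m_{tj}$ be the number of queries with label $j$ in round $t$, and define
$$Z:=100\tau/k,\qquad\psi:=\max\{\sqrt{d/\rho},\ d/(\bar m\rho)\}.$$
Call $j$ *light* if $\sum_tm_{tj}\le Z$, and *heavy* otherwise. On every run, at most $k/100$ indices are heavy. Summing over the rounds before $j$ becomes heavy,
$$\rho\sum_tm_{tj}^2\le\rho Z\min\{\bar m,Z\},\quad\text{which is at most }d\text{ if }Z\le\psi.\tag{5}$$

Below, $\delta$ is a sufficiently small universal constant and $c$ is the corresponding constant of Lemma A1. We also use that a ball of radius $\sqrt{ad}$ has volume at most $(2\pi ea)^{d/2}$.

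## A.3 One hidden vector: proof of Theorem 4.1(a)

Take the max instance with $r=1$ and $k=\lfloor c\sqrt K\rfloor$, and suppose $Z\le\psi$. Some fixed index $j$ is light with probability at least $0.99$. Define two laws for $(X,V,\omega,\text{replies})$.

- Under $P'$, run normally, but delete $z_j$ from the maximum starting with the round that would make $j$ heavy.
- Under $Q$, set $V=S-X_j+\xi$ and delete $z_j$ from the start.

Given $X,V$ and the history, the two response arrays differ in at most $m_{tj}$ entries before the switch, and they agree afterwards. The variable $V$ contributes $d/2$ to the divergence. So the chain rule, (F1) and (5) give $\mathrm{KL}(P'\|Q)\le3d/2$.

The event $\|\hat S-S\|^2\le\delta d$ has $P'$-probability at least $0.89$. Under $Q$, the vector $X_j$ is independent of $(X_{-j},V,\hat w)$, so the event has probability at most $(e\delta)^{d/2}$. For small $\delta$ this contradicts (F2).

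Hence $\tau>k\psi/100\gtrsim\sqrt K\psi$. Together with $\mathfrak T\gtrsim K$, this proves (a). □

## A.4 Many hidden vectors

**Lemma A2** (Random restriction). *Let $\bar m<\infty$, $4\le r\le k/2$, $k\le c\min\{\sqrt{rK},d\}$, and $p=r/k$. If $n\ge k$, the inequalities*
$$Z\le\psi,\qquad p^2\rho(\bar m-1)\tau\le d\tag{6}$$
*cannot both hold. For arbitrary $n$, they cannot hold together with*
$$p^2\tau\le d,\qquad(\tau/k)\log(2ek)\le d.\tag{7}$$

*Proof.* Suppose otherwise. Use the sum instance in the first case and the max instance in the second. Let $H\subset[k]$ be a uniformly random $r$-set, independent of the entire execution.

For each query to the max instance, let $A\subseteq H$ be the set of indices that outrank every index outside $H$. We have $|A|\ge i$ exactly when the top $i$ indices all lie in $H$. Given the execution, this has probability at most $p^i$. Since $p\le1/2$, averaging over $H$ gives
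$$\mathbb E_H|A|\le2p,\qquad\mathbb E_H(|A|-1)_+\le2p^2.\tag{8}$$

The *record* $\mathcal R$ begins with $(H,\omega,(X_l)_{l\notin H},V)$. For each round it then lists the sets $A$ (for the max instance only), the labels, and the reply. Both $\hat S$ and $\sum_{l\notin H}X_l$ are functions of $\mathcal R$. Let $P$ be the law of $(X,\mathcal R)$.

*Step 1: a reference law with a product posterior.* Define $Q$ by making three changes to $P$.

1. Set $V=\sum_{l\notin H}X_l+\xi$.
2. In the max instance, whenever $A\ne\emptyset$, draw the label uniformly from $A$.
3. In round $t$, let $j_t$ be the least index in $H$ that maximizes $m_{tj}$. Before applying the proxy, replace every response with a label in $H\setminus\{j_t\}$ by $(0,0)$.

Expose each set $A$ one bit $\mathbf 1\{j\in A\}$ at a time. Under $Q$, the conditional law of each new entry of the record depends on at most one hidden vector $X_j$, $j\in H$. The index of that vector is determined by the earlier entries. Likelihoods exist because the bits and labels are discrete and zCDP reply laws are mutually absolutely continuous.

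The likelihood of the record therefore factorizes. Under $Q$, given $\mathcal R$, the vectors $(X_j)_{j\in H}$ are independent, with densities that we denote by $\pi_j$. On exceptional records, let $\pi_j$ be the standard Gaussian density.

We now bound $\mathrm{KL}(P\|Q)$ by the chain rule.

- The first change costs $\mathbb E\|\sum_{j\in H}X_j\|^2/(2r)=d/2$.
- The second costs $\log|A|\le|A|-1$ for each query with $A\neq\emptyset$. By (7) and (8), the total is at most $2p^2\tau\le2d$.
- For the third, put $M=\sum_{j\in H}m_{tj}$. By (F1), round $t$ costs at most
$$\rho(M-m_{tj_t})^2\le\rho\Big(M^2-\sum_{j\in H}m_{tj}^2\Big)=\rho\sum_{j\ne l\in H}m_{tj}m_{tl}.$$
Under $P$, the counts are independent of $H$. The average over $H$ is thus at most $\rho p^2M_t(M_t-1)$, and by (6) the total is at most $d$.

Therefore
$$\mathrm{KL}(P\|Q)\le4d.\tag{9}$$

*Step 2: most hidden vectors remain poorly known under $P$.* Call $j\in H$ *diffuse* if $\pi_j(X_j)\le e^{500d}$. Fix $H$ and $j\in H$. Let $\mathcal R_j$ be the record cut off just before the reply of the round in which $j$ becomes heavy. If $j$ is light, then $\mathcal R_j=\mathcal R$.

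We compare the law of $(X,\mathcal R_j)$ with a law $Q_j$ under which $X_j$ is independent of $(X_{-j},\mathcal R_j)$. Under $Q_j$, set $V=S-X_j+\xi$ and replace the responses labelled $j$ by $(0,0)$.

For the max instance we must also generate the sets and labels. At each query, either $j\notin A$, or $j\in A$ but is not the label, or $j$ is the label. Together with $X_{-j}$ and $V$, the case determines both $A$ and the label. Under $Q_j$, draw the three cases with probabilities $1-1/k$, $1/(2k)$ and $1/(2k)$.

The divergence from $Q_j$ has three parts. The variable $V$ costs $d/(2r)$. The replies cost at most $d$, by (5). Each query to the max instance costs at most $2/k+\mathbf 1\{j\in A\}\log(2k)$. Averaged over $H$ and $j\in H$, the third part totals at most $(2\tau/k)\log(2ek)\le2d$, by (7) and (8). The average divergence is therefore at most $4d$.

The set $\{x:\pi_j(x)>e^{500d}\}$ has volume at most $e^{-500d}$, and the standard Gaussian density is at most 1. So the event that $j$ is light but not diffuse has $Q_j$-probability at most $e^{-500d}$. By (F2), its average $P$-probability is at most $(4d+\log2)/(500d)\le0.01$.

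The expected fraction of heavy indices in $H$ is also at most $0.01$. By Markov's inequality, with $P$-probability at least $0.96$, at least half of $H$ is diffuse.

*Step 3: anticoncentration under $Q$.* Let $E$ be the event that $\|\hat S-S\|^2\le\delta rd$ and at least $s:=\lceil r/2\rceil$ indices are diffuse. Lemma A1 and Step 2 give $P(E)\ge0.86$.

Under $Q$, condition on $\mathcal R$, fix $s$ indices in $H$, and condition on the other hidden vectors. The functions $\phi_j=\pi_j\mathbf 1\{\pi_j\le e^{500d}\}$ satisfy
$$\|\phi_j\|_{s/(s-1)}\le\|\phi_j\|_1^{1-1/s}\|\phi_j\|_\infty^{1/s}\le e^{500d/s}.$$
By (F3), their convolution is bounded by $(e/s)^{d/2}e^{500d}$. Integrate this bound over a ball of radius $\sqrt{\delta rd}$, and sum over the at most $2^r\le2^d$ choices of indices. For small $\delta$,
$$Q(E)\le2^de^{500d}(4\pi e^2\delta)^{d/2}\le e^{-10d}.$$
Now (F2) and (9) give $8.6d\le4d+\log2$, a contradiction. □

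*Proof of Theorem 4.1(b).* Assume $\bar m<\infty$, and put
$$\beta=\frac d{\bar m\rho}\le\psi,\qquad x=\Big(\frac{K\beta^2}{\psi^2}\Big)^{1/3}\le K^{1/3}.$$
The maximum in (b) equals
$$T_0:=K^{2/3}\psi^{2/3}\beta^{1/3}=\sqrt{xK}\,\psi=K\beta/x.$$
If $x<4$, the claim follows from (a).

Otherwise take $r=\lfloor x\rfloor$ and $k=\lfloor c\sqrt{rK}\rfloor$. Since $K$ and $d/K$ are large, we have $2r\le k\le\min\{K^{2/3},cd\}$. Suppose $\tau\le c'T_0$. Then
$$\tau/k\lesssim c'\psi,\qquad p^2\tau\lesssim c'\beta,$$
so (6) holds for a small constant $c'$. If $n\ge K^{2/3}$, this contradicts Lemma A2.

If instead $\min\{\bar m\rho,\sqrt{d\rho}\}\ge\ell$, then $\beta\le\psi\le d/\ell$. Since $\log(2ek)\lesssim\ell$, (7) holds as well, and we again contradict Lemma A2. Hence $\tau\gtrsim T_0$. □

## A.5 Proof of Theorem 4.1(c)

For $\bar m=1$, apply Lemma A2 with $k=\lfloor c^2K/4\rfloor$ and $r=\lfloor k/2\rfloor$. The second inequality of (6) holds automatically. So $\tau>k\psi/100\gtrsim Kd/\rho$.

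For general finite $\bar m$, use the sum instance with $V$ replaced by 0 and $k=\lfloor c''K\rfloor$, where $c''$ is a small constant. Let $\mathsf{Tr}$ be the transcript together with $\omega$. It determines $\hat w$ and the set $\mathcal L$ of light indices. As in fingerprinting arguments (Dwork et al., 2015), we bound the correlation between the output and the data from both sides.

Let $\Theta$ be the operator norm of the matrix $(\langle X_j,X_l\rangle/d)_{j,l}-I_k$. Then $\mathbb E\Theta=O(\sqrt{k/d})$ (Vershynin, 2018, Theorem 4.6.1), so we may assume $\mathbb E\Theta\le0.01$. Every $A\subseteq[k]$ satisfies
$$\Big\|\sum_{j\in A}X_j\Big\|^2\le|A|d(1+\Theta),\qquad\sum_{j\ne l\in A}\langle X_j,X_l\rangle\le2kd\Theta.\tag{10}$$

*Correlation required by accuracy.* If no vector is changed by the projection and the event in (4) holds, then $\|S\|+\langle S,\hat w\rangle\le3400k\sqrt{d/K}$. Also, $\|S\|$ concentrates at $\sqrt{kd}$. Thus $-\langle S,\hat w\rangle\ge0.9\sqrt{kd}$ with probability at least $0.9$. Applying Cauchy–Schwarz on the complementary event gives $-\mathbb E\langle S,\hat w\rangle\ge0.49\sqrt{kd}$.

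By (10), the heavy indices contribute at most $0.11\sqrt{kd}$ to this quantity. Put $\mu_j=\mathbb E[X_j\mid X_{-j},\mathsf{Tr}]$. Since $\hat w$ and $\mathcal L$ are functions of $\mathsf{Tr}$, we get $-\mathbb E\langle\sum_{j\in\mathcal L}\mu_j,\hat w\rangle\ge0.38\sqrt{kd}$. Hence
$$\mathbb E\Big\|\sum_{j\in\mathcal L}\mu_j\Big\|^2\ge0.14kd.\tag{11}$$

*Correlation allowed by privacy.* Stop the transcript before the round in which $j$ becomes heavy, and compare it with the run in which the responses labelled $j$ are replaced by $(0,0)$. By (F1) and (5), the stopped transcript carries at most $\rho Z^2$ nats about $X_j$ given $X_{-j}$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I_d)$. Therefore
$$\mathbb E\big[\mathbf 1\{j\in\mathcal L\}\|\mu_j\|^2\big]\le2\rho Z^2.\tag{12}$$

For $j\ne l$, write $j\sim l$ if some batch contains both labels. If $j\not\sim l$, no factor of the likelihood involves both $X_j$ and $X_l$. The two vectors are then independent given $\mathsf{Tr}$ and the remaining vectors, so
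$$\mathbb E[\langle\mu_j,\mu_l\rangle\mid\mathsf{Tr}]=\mathbb E[\langle X_j,X_l\rangle\mid\mathsf{Tr}].$$
With all indices ranging over $\mathcal L$, it follows that
$$\mathbb E\Big\|\sum_j\mu_j\Big\|^2=\mathbb E\sum_{j\ne l}\langle X_j,X_l\rangle-\mathbb E\sum_j\Big\langle\mu_j,\sum_{l\sim j}X_l\Big\rangle+\mathbb E\sum_{j=l\text{ or }j\sim l}\langle\mu_j,\mu_l\rangle.$$
In the middle term we replaced $X_j$ by $\mu_j$, which is valid because the inner sum is a function of $(X_{-j},\mathsf{Tr})$.

An unqueried index has $\mu_j=0$. A queried light index has at most $Z\bar m-1$ neighbors. Put $y=\rho\bar mZ^3/d$. By (10), (12) and Cauchy–Schwarz, the three terms are at most $0.02kd$, $2kd\sqrt y$ and $2kdy$, respectively. Comparison with (11) gives $y\gtrsim1$, that is, $\tau\gtrsim K(d/(\bar m\rho))^{1/3}$. This proves (c).

Finally, $U(m_\star/\bar m)^{1/3}$ is the larger of $K(d/(\bar m\rho))^{1/3}$ and $(Kd/\rho)^{2/3}\bar m^{-1/3}$. So (2) follows from (a)–(c). □

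## A.6 Proof of Proposition 4.2

We use the standard information-radius argument (Raginsky & Rakhlin, 2011). Let $v$ be uniform on the unit sphere, and let every component be $-a\langle v,\cdot\rangle$ with $a=1700/\sqrt K\le1$. By (4), $\langle v,\hat w\rangle\ge1/2$ with probability at least $0.98$.

Under the reference law, draw $v$ in the same way but run the pair on the zero objective. The event then has probability at most $e^{-d/8}$. After the reduction of Appendix A.1, corresponding subgradients in the two runs differ by $aL/2$. The metric condition bounds the divergence by $\rho a^2\,\mathbb E\sum_tM_t^2\le\rho a^2\bar m\tau$.

By (F2), $\tau\gtrsim Kd/(\bar m\rho)$. The term $U$ comes from Theorem 4.1(a). □

# B Proofs for the Upper Bound

## B.1 Noisy sums: proof of Lemma 5.1

List each query $q$ times, and cut the list into at most $1+qb/\bar m$ batches of size at most $\bar m$. For each batch, the proxy releases the sum of the subgradients plus $\mathcal N(0,2L^2I_d/\rho)$. The sensitivity is $2L$, so this reply is $\rho$-zCDP and metric.

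Add the replies and divide by $q$. The noise variance per coordinate is at most $2L^2/(\rho q^2)+2L^2b/(\rho q\bar m)$. This is at most $\varsigma^2/d$ for
$$q=\Big\lceil\max\Big\{\frac{2L}\varsigma\sqrt{\frac d\rho},\ \frac{4L^2bd}{\varsigma^2\bar m\rho}\Big\}\Big\rceil.$$
The optimizer adds independent Gaussian noise to reach this variance exactly. The cost is $qb$. □

## B.2 One stage: proof of Lemma 5.2

Put $\Phi(x)=F(x)+L\operatorname{dist}(x,\mathcal W)-F^\star$. This function is convex and $G$-Lipschitz, it vanishes on $W^\star$, and $\Phi(x)\ge F(\Pi_{\mathcal W}x)-F^\star\ge0$. We have $\|h_t\|\le G$, and the mean of $h_t$ over $i_t$ lies in $\partial\Phi(x_t)$.

Write $h_A=\sum_{s\in A}h_s$ and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Call the $N$ intervals of length $B$ *blocks*.

Let $s<t$ lie in one block, and let $j$ be the highest level at which they lie in different dyadic intervals. Then exactly $J-1-j$ intervals contain both. Consequently $x_t=x_{t-1}+\eta v_t$, where
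$$v_t=\sum_{I\ni t}\Big(\xi_I-\sum_{s\in I,\,s<t}h_s\Big).\tag{13}$$
We may thus give each $I$ a momentum $P_I$, initially $\xi_I$. Step $t$ first moves $x$ by $\eta\sum_{I\ni t}P_I$. It then subtracts $h_t$ from every $P_I$ with $I\ni t$. Define
$$a_I=\mathbb E\|\xi_I-h_I\|^2/\sigma^2,\qquad a_0=\mathbb E\|x_T-w\|^2/s_0^2.$$

*Energy.* Step $t$ changes $\sum_I\|P_I\|^2$ by $-2\langle h_t,v_t\rangle+J\|h_t\|^2$. Convexity gives $\eta\,\mathbb E\langle h_t,v_t\rangle\ge\mathbb E[\Phi(x_t)-\Phi(x_{t-1})]$. Also $\mathbb E\Phi(x_0)\le\Delta+Gs_0=2\Delta$. Summing over $t$,
$$\sum_I(a_I-1)\le\frac{4\Delta}{\eta\sigma^2}+\frac{TJG^2}{\sigma^2}=5N.\tag{14}$$

*Entropy.* Condition on $w$ and on all the indices $i_t$. Each $h_t$ is then a Borel function of $x_t$ alone. Both halves of a step are shears of $(x,(P_I)_I)$, so they are bijections that preserve Lebesgue measure. Hence the conditional differential entropy of the final state equals that of the initial Gaussian state.

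This entropy is at most the cross-entropy with a product of Gaussians, centered at $w$ for $x$ and at 0 for each $P_I$, with coordinate variances $a_0s_0^2/d$ and $a_I\sigma^2/d$. Averaging over the conditioning yields
$$\log a_0+\sum_I\log a_I\ge0.$$
By (13), $\|v_t\|_2\le J(\sigma+BG)\le2JBG$. Since $\eta T=\Delta/(JG^2)$, we get $a_0\le(1+2B)^2$, and so $\log a_0\le N$. Combining this with (14), the nonnegative numbers $e_I:=a_I-1-\log a_I$ satisfy
$$\sum_Ie_I\le6N.\tag{15}$$

*Partial sums.* For block $b$, put $\sigma_b^2=\sigma^2(1+\sum_{I\subseteq b}e_I)$. By (15), $\sum_b\sigma_b^2\le7N\sigma^2$.

Since $a_I\le2(1+e_I)$, each dyadic $I\subseteq b$ has $\|h_I\|_2\le\sigma(1+\sqrt{a_I})\le2.5\sigma_b$. Any interval $A\subseteq b$ is a disjoint union of at most $2J$ dyadic intervals. Using (13) for the second bound,
$$\|h_A\|_2\le5J\sigma_b,\qquad\|v_t\|_2\le6J^2\sigma_b\quad(t\in b).\tag{16}$$

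*Progress in one block.* Let $x^\star=\Pi_{W^\star}w$, and relabel the times in block $b$ as $1,\dots,B$. By (13),
$$x_B-x_0=\eta\sum_{I\subseteq b}|I|\,\xi_I-\eta\sum_sc_sh_s.$$
The noises in this sum are independent of $(x_0,x^\star)$. Moreover, $\mathbb E\langle h_s,x_s-x^\star\rangle\ge\mathbb E\Phi(x_s)$. Expanding the square gives
$$\mathbb E\|x_B-x^\star\|^2\le\mathbb E\|x_0-x^\star\|^2-2\eta\sum_sc_s\mathbb E\Phi(x_s)+2\eta\sum_sc_s\mathbb E\langle h_s,x_s-x_0\rangle+\mathbb E\|x_B-x_0\|^2.$$

The weight sequence $(c_s)$ is the sum of the indicators of the $JB$ intervals $\{s\in I:s<t\}$, over the pairs $t\in I\subseteq b$. For each such interval $A$, (16) gives
$$\mathbb E\sum_{s\in A}\langle h_s,x_s-x_0\rangle=\eta\sum_{t=1}^B\mathbb E\langle v_t,h_{A\cap[t,B]}\rangle\le30\eta BJ^3\sigma_b^2.$$
Also $\mathbb E\|x_B-x_0\|^2\le36\eta^2B^2J^4\sigma_b^2$. So the last two terms of the expansion total at most $96\eta^2B^2J^4\sigma_b^2$.

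*Accuracy.* Sum over the blocks. The initial expected squared distance is at most $D^2+s_0^2\le2D^2$. The total weight is at least $NB(B-1)/2\ge NB^2/4$. By convexity, the weighted average $\bar x$ satisfies
$$\mathbb E\Phi(\bar x)\le\frac{4D^2}{\eta NB^2}+1344\,\eta J^4\sigma^2=\frac{16\nu J}B\Delta+\frac{1344J^4}N\Delta\le\frac\Delta2.$$
This bounds the excess error of the output $\Pi_{\mathcal W}\bar x$.

*Cost.* Level $j\le J-2$ makes $T/2^{j+1}$ calls to Lemma 5.1, each with $2^j$ queries and $\varsigma\ge\sigma/J$. Note that $J^2L^2/\sigma^2=J/(4B)\le1/\nu$. Summing over the levels gives cost
$$O\Big(TJ\Big(1+\sqrt{\frac d{\nu\rho}}+\frac d{\bar m\rho}\Big)\Big).$$
Minimality of $J$ gives $B\le128\nu J$ and $J=O(\log(2\nu))$. Hence $TJ=O(\nu\log^6(2\nu))$. □

## B.3 Restarting: proof of Theorem 5.3

Put
$$\Delta_i=2^{-i}\Delta_{\max},\qquad D_i=\min\{R,(\Delta_i/\lambda)^{1/\theta}\},\qquad\nu_i=L^2D_i^2/\Delta_i^2.$$
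Starting from the public feasible point, run one stage for each $i\ge0$ with $\Delta_i>\alpha$.

Suppose stage $i$ starts with expected excess error at most $\Delta_i$. Since $\theta\ge2$, growth and Jensen's inequality bound the expected squared distance to $W^\star$ by $D_i^2$. Also $\nu_i\ge1$, because $\Delta_i\le\Delta_{\max}$. So (3) holds, and Lemma 5.2 supplies the hypothesis of the next stage. The final expected error is at most $\alpha$.

We have $\nu_{i+1}\ge2\nu_i$, and every executed stage has $\nu_i\le K$. The stage costs therefore sum to
$$O\big((K+\sqrt{Kd/\rho}+Kd/(\bar m\rho))\log^6(2+K)\big).\qquad\square$$
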